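# Universality of Min/Max Consensus and the Exact Price of Agreement in Interval Estimation over Scalable Classes of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed interval observers fuse information by intersecting the intervals of neighboring agents, an operation known as min/max consensus. This paper asks whether any other fusion rule can do better, and how closely neighbors can be made to agree. We consider nonlinear discrete-time plants with unknown inputs, sensors with bounded noise, and deterministic protocols that communicate once per step over fixed undirected graphs. Guarantees must hold throughout a class of networks that is closed under interconnection.

In this setting min/max consensus is universal. Consider closed constraints on the outputs at a given step, with each output confined to a compact set. If arbitrary network-specific protocols can meet them, so can a single function of each agent's min/max iterates. We then determine exactly the least interval width compatible with a given disagreement between neighbors.

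For linear plants, and networks in which every sensor type lies within a fixed distance of every agent, a linear program gives a design within a factor of two of this limit in both quantities. On the same classes, linear protocols can guarantee no more than if each agent used only its nearest sensor of each type. For example, let every agent measure a random walk with step bound $\omega$ and noise bound $\delta$. Then disagreement $\varepsilon$ costs width $2\omega\delta/\varepsilon+O(\omega+\delta)$, while linear protocols cannot guarantee any disagreement below $2\delta$ with uniformly bounded width.

## I. Introduction

Agents that monitor a safety-critical system need estimates that are guaranteed to contain its state, even under attack. When they act together, they also need their estimates to be consistent. Two vehicles that track one target can each hold a correct interval and still take conflicting actions. Both requirements should survive the growth of the network, so neither can rely on waiting for information to cross the whole graph.

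Khajenejad, Brown and Martínez [1], [2] introduced distributed interval observers in which each agent intersects its interval with those of its neighbors. They argue that this min/max consensus improves on averaging, because an intersection is tighter than an average of the same intervals. Their simulations also show close agreement between agents. Their theory, however, bounds only interval widths, and the comparison covers only other ways of combining the same intervals. This leaves open whether intersection is the right operation among all protocols, and what agreement can be guaranteed.

*Literature review.* Stability of distributed observers has been studied for linear plants [3], [4], for plants with unknown inputs [5], and for interval and set-valued estimates [1], [2], [6], [7]. If the plant is linear and only the width matters, a linear function of the available data is already worst-case optimal [8]. Agreement between estimates has long been a separate design objective [9], notably in Kalman-consensus filtering [10] and $H_\infty$ consensus filtering [11]. The last two optimize within linear architectures. We are not aware of a converse for this objective, under bounded noise, that covers all protocols.

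The closest results come from distributed computing. Feuilloley, Hirvonen and Suomela [12] balance a static load so that neighbors differ little. They prove a linear lower bound on the number of rounds. They also show that distance-based linear rules work on paths and fail on regular trees. Related problems are approximate agreement [13] and gradient clock synchronization [14]. None of these involves a general plant or a trade-off with its estimation error.

Several of our tools are borrowed. Chains of indistinguishable executions and shortest-path corrections appear in [15], and our optimal read-out is a McShane extension [16]. Our universal network is related to Linial's neighborhood graph [17], and we use compactness as in [18]. Quantities that interlace between neighbors are used in [19], and past min/max iterates in [20]. The obstruction to linear protocols is the isoperimetry of graphs of large girth; see [21].

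*Contribution.* All results concern the communication and noise model of Section III.

1) We prove that min/max consensus on measurement boxes, with its iterates retained, is universal on every class of networks closed under interconnection (Theorem 1). For the single-step tasks of Definition 2, identifiers, knowledge of the graph and unlimited messages bring no worst-case advantage. The plant dynamics are arbitrary.

2) On the same classes, we find the exact trade-off between width and disagreement, and a read-out that attains it (Theorem 2). We also show that a time average of the iterates turns any observer of width $W_0$ into one with lag $\tau$ and disagreement $W_0/(2\tau+1)$. This constant cannot be improved in general.

3) For linear plants, and classes defined by sensor coverage, we give a near-optimal design by linear programming (Theorem 3). We also find the exact trade-off for linear protocols (Theorem 4). The two programs differ in a single weight: min/max consensus divides the disagreement caused by a measurement of age $s$ by about $2s$, and linear consensus divides it by one.

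4) In the same setting, assuming full process noise and that bounded widths are achievable at all, we classify the steady-state price of agreement (Theorem 5).

## II. Preliminaries

*Notation.* The symbol $\|\cdot\|$ denotes the $\infty$-norm and its induced matrix norm, and $\operatorname{sr}(A)$ is the spectral radius. A box is a product of closed intervals, which may be unbounded. The midpoint of a bounded interval $I$ is $\operatorname{mid}I$. In a graph, $\operatorname{dist}$ is the hop distance, and $\mathcal N_i$ consists of $i$ and its neighbors. The girth is the length of a shortest cycle.

Besides Tychonoff's theorem and linear programming (LP) duality, we use one known result.

**Proposition 1** ([22])**.** *For all integers $r\ge3$ and $g\ge3$, there is a finite $r$-regular graph of girth at least $g$.*

## III. Problem Formulation

Consider the plant
$$x_{k+1}=f(x_k,w_k)+Gd_k,\qquad z_k=Cx_k+Hd_k. \tag{1}$$
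Here $x_k\in\mathbb R^n$, $x_0\in\mathcal X_0$ and $w_k\in\mathcal W$, where $\mathcal X_0$ and $\mathcal W$ are known nonempty sets. The unknown input $d_k\in\mathbb R^p$ is unrestricted. The known map $f$ is arbitrary unless stated otherwise. Let $\Theta_k$ be the set of *trajectories* $\theta=(x_0,w_0,\dots,w_{k-1},d_0,\dots,d_k)$.

The components of $z_k\in\mathbb R^q$ are called *channels*. A *network* is a finite undirected graph with a bound $\delta^i_c\in(0,\infty]$ for each agent $i$ and channel $c$. If $\delta_c^i<\infty$, agent $i$ *senses* channel $c$ and obtains at each time $t$ a *reading* with
$$|y^i_{c,t}-z_{c,t}|\le\delta^i_c. \tag{2}$$
The errors are otherwise arbitrary. The *measurement box* $Y^i_t\ni z_t$ has sides $[y^i_{c,t}-\delta^i_c,\,y^i_{c,t}+\delta^i_c]$ for the sensed channels and $\mathbb R$ for the others. A *scenario* is a trajectory together with readings that satisfy (2).

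In each step the agents measure, exchange one message with each neighbor, and produce an output. The *view* of agent $i$ at step $k$ therefore consists of the readings $y^j_{c,t}$ with $t\le k$ and $\operatorname{dist}(i,j)\le k-t+1$. We say that $i$ *sees* these readings, and call $k-t$ their *age*.

A *protocol* assigns to each agent an output $o^i$ that is a function of its view. The function may depend on the network, the agent and $k$. This includes every deterministic algorithm, whatever its memory and message size.

**Definition 1 (Scalable Class).** A nonempty class $\mathfrak N$ of networks is *scalable* if it contains every network obtained from finitely many disjoint copies of its members by adding zero or more edges.

One example is the class generated in this way by a single network. Another is the class of undirected networks satisfying the neighborhood detectability assumption (CPDN) of [1]. Our explicit results use the *covering class* $\mathfrak N(\delta,\rho)$, where $\delta_c\in(0,\infty)$ and the $\rho_c\ge0$ are integers. It consists of all networks with $\delta^i_c\in\{\delta_c,\infty\}$ in which, for each $c$, every agent is within $\rho_c$ hops of an agent that senses $c$. No single agent needs to be able to detect the plant.

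**Definition 2 (Task).** Fix a step $k$ and a topological space $\mathcal O$ of outputs. A *requirement* consists of a finite graph $F$ and closed sets $\mathcal C(\theta)\subseteq\mathcal O^{V(F)}$, $\theta\in\Theta_k$. A protocol meets it if
$$(o^{\psi(u)})_{u\in V(F)}\in\mathcal C(\theta)$$
in every scenario with trajectory $\theta$, for every map $\psi$ from $V(F)$ to the agents that sends adjacent vertices to equal or adjacent agents. A *task* is a family of requirements, one of which has a one-vertex graph and compact sets $\mathcal C_0(\theta)$.

Tasks express error bounds for states and inputs, agreement between neighbors or between all agents in any norm, and compatibility of discrete decisions. Our main example is the following.

**Definition 3 (Agreeing Framer).** Let $\varphi:\Theta_k\to\mathbb R$ be a target, such as a coordinate of $x_{k-\tau}$ or $d_{k-\tau}$. For $W,\varepsilon\in[0,\infty)$, a *$(W,\varepsilon)$-framer* of $\varphi$ is a protocol with real outputs such that, in every scenario,
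$$|o^i-\varphi(\theta)|\le W/2,\qquad |o^i-o^j|\le\varepsilon\quad\text{for all } i \text{ and } j\in\mathcal N_i. \tag{3}$$
It is *linear* if every $o^i$ is an affine function of the view.

The intervals $[o^i-W/2,\,o^i+W/2]$ then contain the target, and corresponding endpoints at neighbors differ by at most $\varepsilon$. Conversely, the midpoints of any intervals of width at most $W$ with these two properties satisfy (3). Luenberger-type and Kalman-consensus filters with data-independent gains have linear outputs.

**Problem 1.** Find a communication rule that suffices for every task solvable on a scalable class $\mathfrak N$. Determine $W^*_k(\varepsilon)$, the infimum of the $W$ for which every network in $\mathfrak N$ has a $(W,\varepsilon)$-framer, and its counterpart $W_k^{\rm lin}(\varepsilon)$ for linear framers. Here $\inf\emptyset=\infty$.

## IV. Distributed Interval Framer Design

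### A. The Min/Max Record

At step $k$, agent $i$ performs three operations.

***Step i) Measurement.*** Set $B^i_{k,0}=Y^i_k$.

***Step ii) Network Update.*** For each $t\le k$, with $l=k-t$, send $B^i_{t,l}$ to the neighbors and compute
$$B^i_{t,l+1}=\bigcap_{j\in\mathcal N_i}B^j_{t,l}. \tag{4}$$
This takes the maximum of the lower endpoints and the minimum of the upper endpoints.

***Step iii) Read-Out.*** Output $\Psi(R^i)$, where
$$R^i=\big(B^i_{t,l}:\ 0\le t\le k,\ 0\le l\le k-t+1\big)$$
is the agent's *record*. The map $\Psi$ is the same for all agents and all networks.

Equation (4) is the network update of [1]. Here it acts on measurement boxes instead of propagated state boxes, and the iterates are kept. Section VII-C shows that keeping them is necessary. A message holds at most $2q(k+1)$ numbers, whatever the size of the network.

By induction, $B^i_{t,l}$ is the intersection of the boxes $Y^j_t$ with $\operatorname{dist}(i,j)\le l$. In particular, it shrinks as $l$ grows. Let $\mathcal R$ be the set of records that occur at step $k$ in scenarios on networks of $\mathfrak N$, and write $B^R_{t,l}$ for the boxes of $R\in\mathcal R$.

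**Definition 4 (Explained and Linked Records).** A trajectory $\theta$ *explains* $R$ if $z_t(\theta)\in B^R_{t,k-t+1}$ for all $t\le k$. Records $R,R'$ are *linked* if
$$B^R_{t,l+1}\subseteq B^{R'}_{t,l}\quad\text{and}\quad B^{R'}_{t,l+1}\subseteq B^R_{t,l}\qquad(0\le l\le k-t). \tag{5}$$

**Lemma 1.** *In any scenario, the true trajectory explains every record, and the records of equal or adjacent agents are linked. If consecutive records in $R_0,\dots,R_h$ are linked and $l+h\le k-t+1$, then*
$$B^{R_0}_{t,k-t+1}\subseteq B^{R_h}_{t,l}. \tag{6}$$

*Proof.* The first claims follow from (2) and (4). Since the boxes shrink, $B^{R_0}_{t,k-t+1}\subseteq B^{R_0}_{t,l+h}$. Applying (5) $h$ times gives (6). ∎

### B. Universality

A record forgets who measured what, how many agents there are, and how they are connected. None of this can be exploited in the worst case.

**Theorem 1 (Universality of Min/Max Consensus).** *Let $\mathfrak N$ be scalable. If a task is solved on each network of $\mathfrak N$ by some protocol, then there is one map $\Psi:\mathcal R\to\mathcal O$ with which Steps i)–iii) solve it on all networks of $\mathfrak N$.*

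*Proof.* See Appendix A. ∎

The proof builds a network out of the records themselves. For each record it takes a network in which that record occurs, and it joins the agents whose records are linked. In the resulting network, the full view of such an agent excludes no trajectory that explains its record.

**Remark 1.** The proof uses only inclusions between sets. It therefore covers the sensors $y^i=C^ix+D^iv^i+H^id$ of [1], with $Y^i_t$ the set of pairs $(x,d)$ consistent with $y^i_t$ and (4) read as set intersection.

The map $\Psi$ in Theorem 1 comes from a compactness argument. For framers we now construct it.

## V. Observer Synthesis under an Agreement Constraint

### A. The Exact Trade-Off

A *chain of length $m\ge0$* is a sequence
$$\theta^0,\ R_0,\ \theta^1,\ R_1,\ \dots,\ R_m,\ \theta^{m+1}$$
in which each $R_a\in\mathcal R$ is explained by both $\theta^a$ and $\theta^{a+1}$, and consecutive records are linked. Let $\Delta_k(m)$ be the supremum of $\varphi(\theta^{m+1})-\varphi(\theta^0)$ over these chains.

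For a covering class, define
$$\mathcal J=\{(c,s):0\le s\le k,\ s+1\ge\rho_c\},\qquad \eta_{c,s}=2(s+1-\rho_c)+1. \tag{7}$$
For $\alpha=(c,s)\in\mathcal J$, write $z_\alpha=z_{c,k-s}$, $\delta_\alpha=\delta_c$ and $\eta_\alpha=\eta_{c,s}$.

**Theorem 2 (Exact Price of Agreement).** *Let $\mathfrak N$ be scalable, and let $f$ and $\varphi$ be arbitrary.*

*(a) For every $\varepsilon\ge0$,*
$$W^*_k(\varepsilon)=\sup_{m\ge0}\big(\Delta_k(m)-m\varepsilon\big). \tag{8}$$
*When this is finite, it is attained by $\Psi(R)=U(R)-W_k^*(\varepsilon)/2$, where*
$$U(R)=\sup\big\{\varphi(\theta^{m+1})-m\varepsilon:\ \text{chains of any length } m \text{ with }R_0=R\big\}. \tag{9}$$

*(b) If $\mathfrak N=\mathfrak N(\delta,\rho)$, then $\Delta_k(m)$ is the supremum of $\varphi(\theta^{m+1})-\varphi(\theta^0)$ over all $\theta^0,\dots,\theta^{m+1}\in\Theta_k$ such that*
$$|z_\alpha(\theta^a)-z_\alpha(\theta^{a'})|\le2\delta_\alpha\quad\text{whenever }\alpha\in\mathcal J,\ |a-a'|\le\eta_\alpha. \tag{10}$$
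*The lower bound in (8) is already forced by trees of maximum degree at most three.*

*(c) If in addition $\rho=0$, every $(W,\varepsilon)$-framer on a connected network of the class with diameter $D$ has $W\ge\max_{m\le D}(\Delta_k(m)-m\varepsilon)$.*

*Proof.* See Appendix B. ∎

Part (b) eliminates networks and protocols from the problem. Part (c) shows that, with identical sensors, the optimum on an individual network tends to $W_k^*(\varepsilon)$ as its diameter grows, whatever its shape.

With unknown inputs, exact agreement already fails on small networks with arbitrary sensors.

**Proposition 2 (No Exact Agreement under Attack).** *Let $f$ be globally Lipschitz in $x$, uniformly in $w$, and let row $b$ of $G$ be nonzero. Fix $\tau\ge0$ and a connected network of diameter at least $2\tau+5$. There is $\varepsilon_0>0$ such that, for all $k>\tau$ and all $W<\infty$, every $(W,\varepsilon)$-framer of $(x_{k-\tau})_b$ has $\varepsilon\ge\varepsilon_0$.*

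*Proof.* See Appendix C. ∎

### B. Averaged Intersections

The read-out (9) can be costly to evaluate. The tractable designs below use a time average of the iterates instead.

**Lemma 2 (Averaged Intersections).** *Suppose each agent holds an interval $I^i_0$ of width at most $W_0$, and all these intervals contain a number $z$. Let $I^i_{l+1}=\bigcap_{j\in\mathcal N_i}I^j_l$ and, for $h\ge0$,*
$$\tilde z^i=\frac1{2h+1}\Big(\operatorname{mid}I^i_0+2\sum_{l=1}^h\operatorname{mid}I^i_l\Big). \tag{11}$$
*Then $|\tilde z^i-z|\le W_0/2$, and $|\tilde z^i-\tilde z^j|\le W_0/(2h+1)$ for all neighbors $i,j$.*

*Proof.* Every midpoint in (11) is within $W_0/2$ of $z$, which gives the first bound. Write $I^i_l=[\underline u_l,\overline u_l]$ and $I^j_l=[\underline v_l,\overline v_l]$. Since $i$ and $j$ are neighbors, $\overline u_l\le\overline v_{l-1}$ and $\underline v_l\ge\underline u_{l-1}$. The sums therefore telescope:
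$$\sum_{l=1}^h(\overline u_l-\overline v_l)\le\overline v_0-\overline v_h,\qquad\sum_{l=1}^h(\underline u_l-\underline v_l)\le\underline u_h-\underline u_0.$$
Adding $\operatorname{mid}I^i_0-\operatorname{mid}I^j_0$ gives
$$(2h+1)(\tilde z^i-\tilde z^j)\le\tfrac12(\overline u_0-\underline u_0)+\tfrac12(\overline v_0-\underline v_0)+\underline u_h-\overline v_h\le W_0,$$
because $\underline u_h\le z\le\overline v_h$. Exchanging $i$ and $j$ completes the proof. ∎

**Corollary 1.** *Suppose an observer on a network gives each agent, at step $t$, an interval of width at most $W_0$ that contains $(x_t)_b$. Then at step $t+\tau$ the network has a $(W_0,\,W_0/(2\tau+1))$-framer of $(x_t)_b$.*

*Proof.* Apply Lemma 2 with $h=\tau$, using the exchanges of steps $t+1,\dots,t+\tau$. ∎

This applies in particular to the nonlinear resilient observer of [1] on undirected graphs.

### C. Linear Plants

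**Assumption 1.** The class is $\mathfrak N(\delta,\rho)$, the dynamics are $f(x,w)=Ax+Ew$, the sets $\mathcal X_0$ and $\mathcal W$ are bounded boxes centered at the origin, and $\varphi$ is linear.

Under this assumption $\Theta_k$ is a symmetric polyhedron. For gains $L\in\mathbb R^{\mathcal J}$, define
$$\Omega(L)=2\sup_{\xi\in\Theta_k}\Big(\varphi(\xi)-\sum_\alpha L_\alpha z_\alpha(\xi)\Big)+2\sum_\alpha\delta_\alpha|L_\alpha|, \tag{12}$$
$$P_k(\eta,\varepsilon)=\min\Big\{\Omega(L):\ 2\sum_\alpha\frac{\delta_\alpha|L_\alpha|}{\eta_\alpha}\le\varepsilon\Big\}. \tag{13}$$
The supremum in (12) is finite exactly when the coefficients of all $d_t$ vanish. It is then a weighted $\ell_1$ norm of the coefficients of $x_0$ and the $w_t$. Thus (13) is an LP whose size is polynomial in $k$ and the plant dimensions, and independent of the number of agents.

*1) Min/Max Design:* For $\alpha=(c,s)$, let $\tilde z^i_\alpha$ be given by (11), with $I^i_0$ the $c$-th side of $B^i_{k-s,\rho_c}$ and $h=s+1-\rho_c$. It is a function of the record.

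**Theorem 3 (Near-Optimal Gain Design).** *Let Assumption 1 hold. If $L$ solves (13) with finite value, then $o^i=\sum_\alpha L_\alpha\tilde z^i_\alpha$ is a $(P_k(\eta,\varepsilon),\varepsilon)$-framer on every network of the class. Moreover, for all $\varepsilon\ge0$ and $\kappa>0$,*
$$P_k\big(\eta,(1+\kappa)\varepsilon\big)\le(1+1/\kappa)\,W^*_k(\varepsilon). \tag{14}$$

*Proof.* See Appendix D. ∎

With $\kappa=1$, the design is within a factor of two of every protocol in both width and disagreement. Boxes older than the oldest nonzero gain need not be transmitted.

*2) Linear Protocols:* Let $P_k(\mathbf 1,\varepsilon)$ denote (13) with every $\eta_\alpha$ replaced by $1$.

**Theorem 4 (Exact Limit of Linear Consensus).** *Under Assumption 1,*
$$W^{\rm lin}_k(\varepsilon)=P_k(\mathbf 1,\varepsilon).$$
*When finite, this value is attained with each agent using only one nearest sensor of each channel. There is also a network of the class, of maximum degree at most four, on which every linear $(W,\varepsilon)$-framer has $W\ge P_k(\mathbf 1,3\varepsilon)$.*

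*Proof.* See Appendix E. ∎

## VI. Steady-State Limits

Lower bounds can be read off from a single trajectory.

**Lemma 3 (Test Trajectories).** *Under Assumption 1, every $\xi\in\Theta_k$ satisfies*
$$W_k^*(\varepsilon)\ge2\varphi(\xi)-\varepsilon\max_\alpha\frac{\eta_\alpha|z_\alpha(\xi)|}{\delta_\alpha},\qquad W_k^{\rm lin}(\varepsilon)\ge2\varphi(\xi)-\varepsilon\max_\alpha\frac{|z_\alpha(\xi)|}{\delta_\alpha},$$
*where an empty maximum is zero.*

*Proof.* See Appendix F. ∎

**Assumption 2.** We have $E=I$ and $\mathcal W=[-\omega,\omega]^n$ with $\omega>0$. There is $W_0<\infty$ such that, on every network of the class and at every step $k$, each agent can enclose each coordinate of $x_k$ in an interval of width $W_0$.

The second condition says only that the estimation problem is solvable when agreement is not required.

Let $\overline W^*(\varepsilon,\tau)$ be the upper limit, as $k\to\infty$, of the largest $W_k^*(\varepsilon)$ over the targets $(x_{k-\tau})_b$, $b=1,\dots,n$. Define the *agreement threshold*
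$$\varepsilon^*(\tau)=\inf\{\varepsilon:\overline W^*(\varepsilon,\tau)<\infty\}.$$
Define $\overline W^{\rm lin}$ and $\varepsilon^{\rm lin}$ in the same way.

**Theorem 5 (Classification).** *Let Assumptions 1 and 2 hold.*

*(a) If $G=0$ and $\operatorname{sr}(A)<1$, then $\overline W^*(0,0)\le\overline W^{\rm lin}(0,0)<\infty$.*

*(b) If $G=0$ and $\operatorname{sr}(A)=1$, then $\overline W^*(\varepsilon,0)$ is of exact order $\varepsilon^{-\nu}$ as $\varepsilon\to0$. Here $\nu$ is the size of the largest Jordan block with an eigenvalue on the unit circle. Thus $\varepsilon^*(0)=0$, whereas $\varepsilon^{\rm lin}(0)>0$.*

*(c) If $\operatorname{sr}(A)>1$, then $\varepsilon^*(0)>0$.*

*(d) If $G\ne0$, there is $c_0>0$ such that, for all $\tau\ge0$,*
$$\frac{c_0}{2\tau+5}\le\varepsilon^*(\tau)\le\frac{W_0}{2\tau+1},\qquad\varepsilon^{\rm lin}(\tau)\ge c_0.$$

*Proof.* See Appendix G. ∎

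Since $\kappa$ in (14) is arbitrary, the design of Theorem 3 has exactly the threshold $\varepsilon^*(\tau)$. It also attains the order in (b). Under attack, (d) shows that waiting improves agreement without limit under min/max consensus, but not under linear consensus.

**Remark 2.** The worst network is chosen before $k\to\infty$, but the lower bounds are not transient effects. Their test trajectories start at rest, so they hold with $\mathcal X_0=\{0\}$. A framer at step $k\ge k_0$, restricted to scenarios with $x_{k-k_0}=0$ and all earlier signals zero, is a framer at step $k_0$ for this initial set. A network that forces such a bound at step $k_0$ therefore forces it at every later step.

## VII. Illustrative Examples and Comparisons

In these examples the state is scalar, $z=x$, the noise bound is $\delta$, and $|w_k|\le\omega$. Unless stated otherwise $\rho=0$, so a reading of age $s$ has $\eta_s=2s+3$.

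### A. Random-Walk Target

Let $x_{k+1}=x_k+w_k$. For every $\varepsilon>0$,
$$\frac{2\omega\delta}{\varepsilon}-3\omega\ \le\ \overline W^*(\varepsilon,0)\ \le\ \frac{2\omega\delta}{\varepsilon}+2\delta.$$

For the upper bound, use Theorem 3 with a single unit gain at age $\lfloor\delta/\varepsilon\rfloor$. For the lower bound, apply Lemma 3 to $x_{k-s}=\max(M-\omega s,0)$. We have $(2s+3)(M-\omega s)\le(M+3\omega/2)^2/(2\omega)$, so the choice $M=2\omega\delta/\varepsilon-3\omega/2$ gives the claim. If this $M$ is negative, the claim is trivial.

The same trajectories give $\overline W^{\rm lin}(\varepsilon,0)\ge M(2-\varepsilon/\delta)$ for every $M>0$. Hence $\varepsilon^{\rm lin}(0)=2\delta$, which is the disagreement of agents that simply output their own readings.

### B. Unstable Target

Let $x_{k+1}=\lambda x_k+w_k$ with $\lambda>1$. A single gain $\lambda^s$ at age $s$ gives bounded width and disagreement $2\delta\lambda^s/(2s+3)$. Lemma 3, applied to $x_{k-s}=M\lambda^{-s}$ as in Appendix G, gives the converse. Therefore
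$$\varepsilon^*(0)=\min_{s\ge0}\frac{2\delta\lambda^s}{2s+3},\qquad\varepsilon^{\rm lin}(0)=2\delta.$$
As $\lambda\downarrow1$, $\varepsilon^*(0)\sim e\,\delta\ln\lambda$. The unavoidable disagreement is then proportional to the entropy of the plant.

### C. Target Driven by an Adversary

Let $x_{k+1}=d_k$ and $\varphi=x_{k-\tau}$ with $k>\tau$. Theorem 2(b) gives $\Delta_k(m)=2\delta(1+\lfloor m/\eta_\tau\rfloor)$. Thus $W^*_k(\varepsilon)=2\delta$ if $\varepsilon\ge2\delta/\eta_\tau$, and $W_k^*(\varepsilon)=\infty$ otherwise. The same holds for $\rho=1$, where $W_0=2\delta$ and $\eta_\tau=2\tau+1$. The constant in Corollary 1 is therefore optimal.

Now suppose a read-out uses only the tightest boxes $B_{t,k-t+1}$. On a long path, let the readings at time $k-\tau$ equal $u$ on the left half and $u+2\delta$ on the right half, and keep all other readings fixed. The tightest box for that time takes only three values along the path. The outputs for the boxes $[u-\delta,u+\delta]$ and $[u+\delta,u+3\delta]$ thus differ by at most $2\varepsilon$, for every $u$. Bounded error then forces $\varepsilon\ge\delta$ at every lag.

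## VIII. Conclusion and Future Work

On scalable classes of undirected networks, the iterates of min/max consensus contain everything needed for worst-case guarantees on the outputs at a given step. This led to the exact trade-off between width and disagreement for arbitrary nonlinear plants with unknown inputs. For linear plants on covering classes, it gave a near-optimal LP design and an unbounded separation from linear consensus.

Theorem 1 does not cover requirements that couple outputs at different steps, as closed-loop specifications do. Directed or switching graphs, and efficient evaluation of (9) for nonlinear plants, are also not treated here.

## Appendix

### A. Proof of Theorem 1

For each $R\in\mathcal R$, choose a *witness*: a network $\mathcal G_R\in\mathfrak N$, a scenario on it with trajectory $\theta_R$, and an agent $i_R$, the *root*, whose record in that scenario is $R$.

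*Gluing.* Let $\mathcal S\subseteq\mathcal R$ be finite. Take disjoint copies of the networks $\mathcal G_R$, $R\in\mathcal S$, and join $i_R$ to $i_{R'}$ whenever $R\ne R'$ are linked. The resulting network $\mathcal G_{\mathcal S}$ lies in $\mathfrak N$. Give each agent the readings it has in its witness, and call these the *frozen* readings. They need not be jointly consistent with any trajectory.

**Claim.** *For every $\theta\in\Theta_k$ there is a scenario on $\mathcal G_{\mathcal S}$, with trajectory $\theta$, in which each root $i_R$ such that $\theta$ explains $R$ sees only frozen readings.*

Let $\theta$ explain $R$, and suppose $i_R$ sees the readings taken at time $t$ by an agent $j$ of $\mathcal G_{R'}$. The copies are joined only at their roots. A shortest path from $i_R$ to $j$ therefore consists of $h$ edges between roots followed by $l$ edges inside $\mathcal G_{R'}$, with $h+l\le k-t+1$. By (6), the frozen box $Y^j_t$ satisfies
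$$z_t(\theta)\in B^R_{t,k-t+1}\subseteq B^{R'}_{t,l}\subseteq Y^j_t.$$
So every frozen reading seen by $i_R$ satisfies (2) for $\theta$. Replacing each frozen reading that violates (2) by its noise-free value proves the claim.

*Compactness.* Let $K=\prod_{R\in\mathcal R}\mathcal C_0(\theta_R)$. Each factor is nonempty, because the task is solvable on $\mathcal G_R$. By Tychonoff's theorem, $K$ is compact.

A *test* consists of a requirement $(F,\mathcal C)$ of the task, a trajectory $\theta$, and records $(R_u)_{u\in V(F)}$ that are all explained by $\theta$ and are linked along the edges of $F$. A map $\Psi\in K$ *passes* the test if $(\Psi(R_u))_u\in\mathcal C(\theta)$. The maps that pass a given test form a closed subset of $K$.

Consider finitely many tests, and let $\mathcal S$ be the set of records they involve. Take a protocol that solves the task on $\mathcal G_{\mathcal S}$. For $R\in\mathcal S$, let $\Psi(R)$ be the output of $i_R$ on the frozen readings. By the claim with $\theta=\theta_R$, this view occurs in a scenario, and $\Psi(R)\in\mathcal C_0(\theta_R)$. Extend $\Psi$ arbitrarily to an element of $K$.

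For each of the tests, apply the claim to its trajectory. In the resulting scenario, each $i_{R_u}$ outputs $\Psi(R_u)$. The map $u\mapsto i_{R_u}$ sends adjacent vertices to equal or adjacent agents. Since the protocol meets the requirement, $\Psi$ passes the test.

By compactness, some $\Psi\in K$ passes all tests. By Lemma 1, any scenario on a network of $\mathfrak N$, together with a requirement and a map $\psi$ as in Definition 2, defines a test. Hence the outputs $\Psi(R^i)$ solve the task. ∎

### B. Proof of Theorem 2

*(a)* Let $V$ denote the right side of (8). Suppose every network has a $(W,\varepsilon)$-framer. Conditions (3) form a task, so Appendix A provides a map $\Psi$ that passes all its tests. In a chain, $R_a$ and $R_{a+1}$ are linked and are both explained by $\theta^{a+1}$. Hence
$$\varphi(\theta^{m+1})\le\Psi(R_m)+W/2\le\Psi(R_0)+m\varepsilon+W/2\le\varphi(\theta^0)+m\varepsilon+W.$$
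Thus $W\ge V$.

Conversely, let $V<\infty$ and let $\theta$ explain $R$. The chain $\theta,R,\theta$ gives $U(R)\ge\varphi(\theta)$. In any chain with $R_0=R$ we may replace $\theta^0$ by $\theta$, so $U(R)\le\varphi(\theta)+V$. This is the error bound in (3).

Let $R,R'$ be the records of two neighbors in a scenario with trajectory $\theta$. Given a chain with first record $R'$, replace its first trajectory by $\theta$ and prepend $\theta,R$. The new chain is longer by one, so $U(R)\ge U(R')-\varepsilon$. By symmetry, $|U(R)-U(R')|\le\varepsilon$.

*(b) Chains satisfy (10).* Let $\alpha=(c,s)$, $t=k-s$, $h=s+1-\rho_c$ and $0<a'-a\le2h+1$. The trajectory $\theta^a$ explains $R_a$, and $\theta^{a'}$ explains $R_{a'-1}$. Choose an index $e$ between $a$ and $a'-1$ that is within $h$ of both. By (6), $z_t(\theta^a)$ and $z_t(\theta^{a'})$ both lie in $B^{R_e}_{t,\rho_c}$. The $c$-th side of this box has length at most $2\delta_c$, because $R_e$ occurs in the covering class. This gives (10).

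*Every solution of (10) comes from a chain.* For a graph $\mathcal H$, define a network $\mathcal H^+$ as follows. Attach to each vertex of $\mathcal H$ a pendant path with $\max_c\rho_c$ edges. The vertices of $\mathcal H$ have depth zero, and an agent senses $c$ exactly when its depth is at least $\rho_c$. Then $\mathcal H^+\in\mathfrak N(\delta,\rho)$. A reading of channel $c$ and age $s$ is seen by a vertex of $\mathcal H$ only if that vertex is within $s+1-\rho_c$ hops of the base of the pendant path where it was taken.

Let $\mathcal H$ be the path $i_0,\dots,i_m$, so that $\mathcal H^+$ is a tree of maximum degree at most three. Consider a reading $\sigma$ of channel $c$ and age $s$ that is seen by some $i_a$. Let $a_-$ and $a_+$ be the least and the greatest such index. Then
$$\alpha=(c,s)\in\mathcal J\qquad\text{and}\qquad a_++1-a_-\le\eta_\alpha. \tag{15}$$

Let $\theta^0,\dots,\theta^{m+1}$ satisfy (10). By (15), there is a number $y_\sigma$ within $\delta_c$ of $z_\alpha(\theta^a)$ for all $a_-\le a\le a_++1$. Define scenario $a$, for $0\le a\le m+1$, to have trajectory $\theta^a$. In it, reading $\sigma$ equals $y_\sigma$ if $a_-\le a\le a_++1$, and all other readings are noise-free.

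Agent $i_a$ has the same view, and hence the same record $R_a$, in scenarios $a$ and $a+1$. The records $R_a$ and $R_{a+1}$ belong to neighbors in scenario $a+1$. By Lemma 1, these records and trajectories form a chain. This proves the formula for $\Delta_k(m)$.

Finally, take any $(W,\varepsilon)$-framer on this tree. Agent $i_a$ has the same output $o_a$ in scenarios $a$ and $a+1$, and $|o_{a+1}-o_a|\le\varepsilon$. Hence $\varphi(\theta^{m+1})-\varphi(\theta^0)\le W+m\varepsilon$, and so $W\ge\Delta_k(m)-m\varepsilon$.

*(c)* For $m\le D$, let $i_0,\dots,i_m$ be a shortest path between its endpoints. If $i_a$ and $i_{a'}$ both see a reading of age $s$, then $|a-a'|\le2(s+1)$. Thus (15) holds with $\eta_\alpha=2s+3$, and the construction in (b) applies unchanged. ∎

### C. Proof of Proposition 2

Choose agents $i,j$ at distance $D=2\tau+5$, and choose $\bar d$ with $(G\bar d)_b=1$. Put $t_0=k-\tau-1$. Fix a trajectory, and let $\theta(u)$ be obtained from it by adding $u\bar d$ to $d_{t_0}$. Then $\varphi(\theta(u))=\varphi(\theta(0))+u$.

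The vector $z_t(\theta(u))$ does not depend on $u$ for $t<t_0$. For $t_0\le t\le k$ it is Lipschitz in $u$, with a constant independent of $k$. Hence there is $\beta>0$, independent of $k$ and $u$, such that the noise-free readings of $\theta(u+\beta)$ satisfy (2) for $\theta(u)$.

Let $o^i(u)$ and $o^j(u)$ be the outputs on the noise-free readings of $\theta(u)$. A reading taken at time $t_0$ or later travels at most $\tau+2$ hops, so it is not seen by both agents. There is therefore a scenario with trajectory $\theta(u)$ in which $i$ outputs $o^i(u)$ and $j$ outputs $o^j(u+\beta)$. It follows that $o^j(u+\beta)\le o^i(u)+D\varepsilon$, and likewise with $i$ and $j$ exchanged. For every positive integer $M$,
$$2M\beta-W\le o^i(2M\beta)-o^i(0)\le2MD\varepsilon.$$
Letting $M\to\infty$ gives $\varepsilon\ge\beta/D$. ∎

### D. Proof of Theorem 3

By Lemma 2, $|\tilde z^i_\alpha-z_\alpha|\le\delta_\alpha$, and $|\tilde z^i_\alpha-\tilde z^j_\alpha|\le2\delta_\alpha/\eta_\alpha$ for neighbors. Since $\Theta_k$ is symmetric, the error of $o^i$ is at most $\Omega(L)/2$. The constraint in (13) bounds the disagreement by $\varepsilon$.

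*Duality.* For any positive weights $\eta$,
$$P_k(\eta,\varepsilon)=\sup\big\{2\varphi(\xi)-\mu\varepsilon:\ \xi\in\Theta_k,\ \mu\ge0,\ |z_\alpha(\xi)|\le\delta_\alpha(1+\mu/\eta_\alpha)\ \ \forall\alpha\big\}. \tag{16}$$
Indeed, the right side is an LP that is feasible at $(\xi,\mu)=(0,0)$. Dualizing its last constraints gives the Lagrangian
$$2\varphi(\xi)-\mu\varepsilon+2\sum_\alpha\Big(|L_\alpha|\delta_\alpha(1+\mu/\eta_\alpha)-L_\alpha z_\alpha(\xi)\Big).$$
Its supremum over $\xi\in\Theta_k$ and $\mu\ge0$ is $\Omega(L)$ if $L$ satisfies the constraint in (13), and $+\infty$ otherwise. LP duality gives (16), including the case of infinite value.

*Straight chains.* For $\xi\in\Theta_k$ and an integer $m\ge0$,
$$|z_\alpha(\xi)|\le\delta_\alpha\max\Big(1,\frac{m+1}{\eta_\alpha}\Big)\ \ \forall\alpha\quad\Longrightarrow\quad W^*_k(\varepsilon)\ge2\varphi(\xi)-m\varepsilon. \tag{17}$$
To see this, put $\theta^a=\big(\tfrac{2a}{m+1}-1\big)\xi\in\Theta_k$ for $0\le a\le m+1$. If $|a-a'|\le\eta_\alpha$, then
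$$|z_\alpha(\theta^a)-z_\alpha(\theta^{a'})|\le2|z_\alpha(\xi)|\,\frac{\min(\eta_\alpha,m+1)}{m+1}\le2\delta_\alpha.$$
So (10) holds, and Theorem 2 gives (17).

*Comparison.* Let $(\xi,\mu)$ be feasible in (16). Put $\zeta=\kappa/(1+\kappa)$ and $m=\lfloor\kappa\mu\rfloor$. Since $\zeta=(1-\zeta)\kappa$,
$$|z_\alpha(\zeta\xi)|\le\delta_\alpha\Big(\zeta+(1-\zeta)\frac{\kappa\mu}{\eta_\alpha}\Big)\le\delta_\alpha\max\Big(1,\frac{m+1}{\eta_\alpha}\Big).$$
Applying (17) to $\zeta\xi$ yields
$$W_k^*(\varepsilon)\ge2\zeta\varphi(\xi)-\kappa\mu\varepsilon=\zeta\big(2\varphi(\xi)-\mu(1+\kappa)\varepsilon\big).$$
Taking the supremum over $(\xi,\mu)$ proves (14). ∎

### E. Proof of Theorem 4

*Achievability.* Let each agent output $\sum_\alpha L_\alpha y_\alpha$, where $y_{(c,s)}$ is the reading of age $s$ at a nearest agent that senses $c$. This reading is in its view, because $s+1\ge\rho_c$. The width is at most $\Omega(L)$, and the disagreement is at most $2\sum_\alpha\delta_\alpha|L_\alpha|$. Hence $W_k^{\rm lin}(\varepsilon)\le P_k(\mathbf 1,\varepsilon)$.

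*Converse.* For $r\ge3$, let $\mathcal H$ be an $r$-regular graph of girth greater than $2k+3$ (Proposition 1), and let $N$ be its number of vertices. Consider a linear $(W,\varepsilon)$-framer on the network $\mathcal H^+$ of Appendix B.

The set of scenarios is symmetric, so removing the constant terms preserves (3). Thus $o^i=\sum_\sigma g_i(\sigma)y_\sigma$, where $\sigma$ ranges over all readings and $g_i(\sigma)=0$ unless $i$ sees $\sigma$. Write $\delta_\sigma$ for the noise bound of $\sigma$. Taking the zero trajectory and the worst noise gives
$$\sum_\sigma\delta_\sigma|g_i(\sigma)-g_j(\sigma)|\le\varepsilon\qquad\text{for every edge }ij\text{ of }\mathcal H. \tag{18}$$

Fix $\sigma$. The vertices of $\mathcal H$ that see it lie in a ball of radius $k+1$, and this ball induces a tree by the girth assumption. A subset $T$ of the ball spans at most $|T|$ edges, so at least $(r-2)|T|$ edges of $\mathcal H$ leave it. Apply this to $T=\{i:|g_i(\sigma)|>u\}$ and integrate over $u>0$:
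$$(r-2)\sum_{i\in V(\mathcal H)}|g_i(\sigma)|\le\sum_{\text{edges }ij}\big||g_i(\sigma)|-|g_j(\sigma)|\big|\le\sum_{\text{edges }ij}|g_i(\sigma)-g_j(\sigma)|.$$
Multiply by $\delta_\sigma$, sum over $\sigma$, and use (18) on the $rN/2$ edges. Some vertex $i$ of $\mathcal H$ then satisfies
$$2\sum_\sigma\delta_\sigma|g_i(\sigma)|\le\frac{r\varepsilon}{r-2}.$$

Let $L_{(c,s)}$ be the sum of $g_i(\sigma)$ over the readings of channel $c$ and age $s$. It vanishes outside $\mathcal J$, and $\sum_\alpha\delta_\alpha|L_\alpha|\le\sum_\sigma\delta_\sigma|g_i(\sigma)|$. The error bound at agent $i$ reads
$$\sup_{\xi\in\Theta_k}\Big(\varphi(\xi)-\sum_\alpha L_\alpha z_\alpha(\xi)\Big)+\sum_\sigma\delta_\sigma|g_i(\sigma)|\le W/2.$$
Therefore $W\ge\Omega(L)\ge P_k\big(\mathbf 1,\,r\varepsilon/(r-2)\big)$.

The case $r=3$ gives the statement about degree four. By (16), $P_k(\mathbf 1,\cdot)$ is a supremum of affine functions, and so is lower semicontinuous. Letting $r\to\infty$ gives $W^{\rm lin}_k(\varepsilon)\ge P_k(\mathbf 1,\varepsilon)$. ∎

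### F. Proof of Lemma 3

For the first bound, use (17) with $m=\lfloor\max_\alpha\eta_\alpha|z_\alpha(\xi)|/\delta_\alpha\rfloor$. For the second, use Theorem 4 and (16) with unit weights and $\mu=\max_\alpha|z_\alpha(\xi)|/\delta_\alpha$. ∎

### G. Proof of Theorem 5

Fix $\gamma>0$ with $|(Cx)_c|\le\gamma\delta_c\|x\|$ for all $c$ and $x$, and recall that $\eta_{c,s}\le2s+3$. All test trajectories start at $x_0=0$, and unspecified noises and inputs are zero.

*(a)* The state is uniformly bounded, so every agent can output zero.

*(b)* Put $\Gamma(S)=\omega\sum_{l=0}^{S-1}\|A^l\|$. By the Jordan form, $\Gamma(S)$ is of exact order $S^\nu$.

For the upper bound, let $X^n-\sum_{j=1}^n\beta_jX^{n-j}$ be the characteristic polynomial of $A^S$. Its roots lie in the closed unit disk, so $1+\sum_j|\beta_j|\le2^n$. For $k\ge nS$ and $0\le j\le n$, the state $x_{k-jS}$ differs from $A^{(n-j)S}x_{k-nS}$ by at most $\Gamma(nS)$. The Cayley–Hamilton theorem then gives
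$$\Big\|x_k-\sum_{j=1}^n\beta_jx_{k-jS}\Big\|\le2^n\Gamma(nS).$$
By Assumption 2 and Corollary 1, at step $k$ the agents can estimate each $x_{k-jS}$, $j\ge1$, with error at most $W_0/2$ and disagreement at most $W_0/(2S+1)$. Combine these estimates with the coefficients $\beta_j$. The width is at most $2^n(W_0+2\Gamma(nS))$, and the disagreement is at most $2^nW_0/(2S+1)$. The choice $S=\lceil2^nW_0/\varepsilon\rceil$ gives $\overline W^*(\varepsilon,0)=O(\varepsilon^{-\nu})$.

For the lower bound, use process noise in the last $S$ steps only. The largest attainable value of $(x_k)_b$ is $\omega$ times the sum, over $l<S$, of the $\ell_1$ norms of row $b$ of $A^l$. For some $b$ this is at least $\Gamma(S)/n$. Along the maximizing trajectory, all states have norm at most $\Gamma(S)$, and those of age $s\ge S$ vanish. Lemma 3 gives
$$\overline W^*(\varepsilon,0)\ge\Gamma(S)\Big(\frac2n-\varepsilon\gamma(2S+1)\Big),\qquad\overline W^{\rm lin}(\varepsilon,0)\ge\Gamma(S)\Big(\frac2n-\varepsilon\gamma\Big).$$
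For small $\varepsilon$, the choice $S=\lfloor1/(3n\gamma\varepsilon)\rfloor$ makes the first bound at least $\Gamma(S)/n$, which is of order $\varepsilon^{-\nu}$. Letting $S\to\infty$ in the second bound gives $\varepsilon^{\rm lin}(0)\ge2/(n\gamma)$.

*(c)* Let $Av=\lambda v$ with $|\lambda|>1$, scaled so that $v_b=1=\|v\|$ for some $b$. Put $M=\omega|\lambda|^S$ and $x_{k-s}=M\operatorname{Re}(\lambda^{-s}v)$ for $0\le s\le S$. This trajectory is produced by the single admissible noise value $w_{k-S-1}=x_{k-S}$. Lemma 3 gives
$$\overline W^*(\varepsilon,0)\ge M\Big(2-\varepsilon\gamma\max_{s\ge0}\,(2s+3)|\lambda|^{-s}\Big).$$
For all sufficiently small $\varepsilon>0$, the right side tends to infinity with $S$.

*(d)* The upper bound is Corollary 1. For the lower bounds, choose $b$ and $\bar d$ with $(G\bar d)_b=1$, and apply $\bar d$ at time $k-\tau-1$. The vector $A^nG\bar d$ lies in the range of $[G,AG,\dots,A^{n-1}G]$, so $n$ further inputs return the state to zero. Truncate this trajectory at time $k$ and multiply it by $M>0$. The result is admissible, since the unknown input is unrestricted.

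Along this trajectory, $(x_{k-\tau})_b=M$ and the channels vanish at all ages $s>\tau+1$. Moreover $|z_\alpha|\le\gamma'M\delta_\alpha$, with $\gamma'>0$ independent of $k$, $\tau$ and $M$. Lemma 3 gives
$$\overline W^*(\varepsilon,\tau)\ge M\big(2-\varepsilon\gamma'(2\tau+5)\big),\qquad\overline W^{\rm lin}(\varepsilon,\tau)\ge M(2-\varepsilon\gamma').$$
Letting $M\to\infty$ proves both lower bounds with $c_0=2/\gamma'$. ∎
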